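# Clearance in Undamped RMPflow: An Exact Law at Convex Obstacles and a Lifted Leaf That Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract**—RMPflow avoids obstacles with a leaf policy whose metric grows as the robot approaches them. We determine how much clearance the curvature terms of this metric provide when there is no damping. The robot enters a smooth shell around the obstacle at a fixed energy above the potential, with the invariant flux distribution. If the rest of the tree is Lagrangian and the shell is convex for its dynamics, the closest approach has exactly the same distribution with the leaf as without it. This holds for every distance-space metric with nonnegative inertia. Without convexity, we bound the gain independently of the metric. We then construct a *lifted* leaf with the same root metric, inertia and Lyapunov function. For a simple mechanical tree, a strictly convex shell and the gated barrier metric of RMPflow, it lowers the probability of coming within $\varepsilon$ of the obstacle from a positive constant to $\exp(-(c+o(1))/\varepsilon)$, and we find $c$ exactly.

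**Note to Practitioners**—A barrier metric on a distance space prevents impact by slowing the approach. For an undamped point robot and a convex obstacle, it does not reduce the share of trajectories that end up against the obstacle. Those trajectories creep along its surface forever. One extra term in the leaf's force makes almost all of them turn away from a strictly convex obstacle, and leaves the energy balance unchanged. Our performance results do not cover heavily damped motion or acceleration limits.

**Index Terms**—Collision avoidance, Riemannian motion policies, geometric mechanics, lower bounds.

## I. Introduction

In this paper we ask how far an obstacle metric can steer a robot. Cheng et al. [1] build RMPflow on Riemannian Motion Policies (RMPs) [2] and on the idea that geodesics of a suitable metric flow around obstacles, without the deceleration that potentials cause. Their collision policy is a leaf on the one-dimensional space of distances to the obstacle, with a velocity-dependent metric. Their planar experiment shows its curvature terms bending trajectories in the absence of any potential [1, Fig. 3(b)].

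Later work has pursued metric-based avoidance in several forms [3]–[6]. Its guarantees concern stability, non-penetration, or minimizing paths between given endpoints. The work on geometric fabrics [7], [8] reports, on experimental grounds, that metrics alone are limited and should be supplemented by bending forces. To our knowledge, none of these papers determines the clearance that a metric gives a reactive robot.

We show that for undamped motion past a convex obstacle, the distance leaf gives none on average. Launch a point robot along a uniformly random line through a shell around the obstacle. The probability that it comes within $\varepsilon$ is the same as if the leaf were absent, whatever the metric. This law extends to curved configuration spaces with goal potentials and other Lagrangian leaves, under a dynamical convexity condition. For a point robot, no convex nonnegative Lagrangian of the distance, its rate and the speed does better.

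RMPflow as a whole is not subject to this limit. We place the same metric on a larger task space, in a form that the stability theorem of [1] already admits. For a simple mechanical tree and a strictly convex shell, close approaches then become exponentially rare.

## II. Motion Generation Near an Obstacle

### A. Notation

The configuration space $\mathcal C$ has dimension $d\ge2$. Clearance is measured by a smooth task map $z=\delta(\mathbf q)$. We assume that the *shell* $\{0\le\delta\le\rho\}$ is compact and that $\nabla\delta\ne0$ on it. Its level sets are $\Sigma_z$, and $\Sigma_0$ is the obstacle's surface. We write $|\Sigma_z|$ for area and $\beta$ for the volume of the unit ball in $\mathbb R^{d-1}$.

A *point robot* has $\mathcal C=\mathbb R^d$, the metric $\mathbf I$, and energy $E=s^2/2$ with $s>0$. For it, $\delta$ is the signed distance to a smooth compact obstacle.

### B. RMPflow and Geometric Dynamical Systems

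Consider an RMP-tree with leaf maps $\mathbf x_i=\psi_i(\mathbf q)$, Jacobians $\mathbf J_i$ and leaf RMPs $[\mathbf f_i,\mathbf M_i]$. When the root inertia is nonsingular, RMPflow executes

$$\textstyle\sum_i\mathbf J_i^\top(\mathbf M_i\ddot{\mathbf x}_i-\mathbf f_i)=0 .\tag{1}$$

We call the $i$th summand the *contribution* of leaf $i$. A geometric dynamical system (GDS) with metric $\mathbf G(\mathbf x,\dot{\mathbf x})$, potential $\Phi$ and damping $\mathbf B$ is the leaf with $\mathbf f=-\boldsymbol\xi-\nabla\Phi-\mathbf B\dot{\mathbf x}$ and

$$\mathbf M=\tfrac12\big(\mathbf G+\partial_{\dot{\mathbf x}}(\mathbf G\dot{\mathbf x})\big),\qquad
\boldsymbol\xi=\partial_{\mathbf x}(\mathbf G\dot{\mathbf x})\,\dot{\mathbf x}-\tfrac12\nabla_{\mathbf x}(\dot{\mathbf x}^\top\mathbf G\dot{\mathbf x}).\tag{2}$$

This restates the definition in [1, Sec. V-A]. If $\mathbf G$ depends only on position, the GDS is a simple mechanical system (SMS). **Unless stated otherwise, all damping is zero.**

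### C. The Distance Leaf

A *distance leaf* is a GDS on $z>0$ with no potential and a metric $g(z,\dot z)\ge0$. We require that $g$ and $\partial_zg$ be $C^1$ and that the inertia be nonnegative:

$$m=g+\Xi\ge0,\qquad \Xi=\tfrac12\dot z\,\partial_{\dot z}g .$$

Its contribution is

$$\big(m\ddot z+\tfrac12\dot z^2\partial_zg\big)\nabla\delta .\tag{3}$$

The rest of the tree, including any repulsive potential, is the *nominal tree*. Our main example is the gated metric

$$g(z,\dot z)=w(z)\min(0,\dot z)^2,\tag{4}$$

for which $\Xi=g$. With $w=z^{-4}$, this is the metric of [1, Sec. VII-A] with its optional offset set to zero.

## III. From Angular Momentum to Flux

### A. Motivating Example

Let a point robot approach a ball of radius $R$ along a line at distance $b$ from the center. Every RMP on the distance space exerts a radial force, so the angular momentum $bs$ is conserved. At a turning point $\dot z=0$, so a distance leaf stores no energy and the speed is $s$. The robot can therefore turn only at radius $b$, exactly where the straight line does. If $b<R$, it never turns.

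A general obstacle has no rotational symmetry. We will replace angular momentum by a conserved measure on trajectories.

### B. Scalar Leaves Are Lagrangian

The kinship between GDSs and Lagrangian systems is noted in [7], [8]. In one dimension it is an identity.

**Lemma 1.** *Let $\ell(z,u)=\frac u2\int_0^ug(z,t)\,dt$. Then (3) is the Euler–Lagrange expression of $\ell(\delta(\mathbf q),\nabla\delta^\top\dot{\mathbf q})$. The function $\ell$ is $C^2$, nonnegative and convex in $u$, and $\ell=\partial_u\ell=0$ at $u=0$.*

*Proof.* Differentiation gives $\partial_u^2\ell=m$ and $u\,\partial_u\ell-\ell=\frac12gu^2$. Hence $\frac{d}{dt}\partial_u\ell-\partial_z\ell=m\ddot z+\frac12\dot z^2\partial_zg$. Composing with $\delta$ multiplies this expression by $\nabla\delta$. The remaining claims follow from the formula for $\ell$. ∎

We call a tree *Lagrangian* if, for $z>0$ near the shell, (1) is the Euler–Lagrange equation of a $C^2$ function $L$ whose velocity Hessian is bounded below by a Riemannian metric. We put $\Phi=-L(\mathbf q,0)$. By Lemma 1, this covers SMS leaves with positive definite total metric, together with any number of scalar leaves like that of Section II-C that are regular there.

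### C. Measuring Clearance

For a Lagrangian tree, let $\mathbf p=\nabla_{\dot{\mathbf q}}L$ be the momentum and $H$ the Hamiltonian, which is $C^2$. Fix an energy level $\mathcal E=\{H=E\}$ with $E>\Phi$ in the region considered. Then $\dot{\mathbf q}\ne0$ there. With $\omega$ the canonical symplectic form, the *flux* on a hypersurface of $\mathcal E$ is the measure $\mu=|\omega^{d-1}|/(d-1)!$.

Let $D_z\subset\mathcal E$ consist of the states over $\Sigma_z$ with $\dot z<0$. Use coordinates $(z,\theta)$, with $\theta$ along the level sets. The Hamiltonian is convex and coercive in $p_z$, and $\partial_{p_z}H=\dot z$. So each $(\theta,p_\theta)$ with $\min_{p_z}H<E$ corresponds to exactly one state of $D_z$, and the minimum occurs at $\dot z=0$. Thus

$$D_z\cong\Big\{(\theta,p_\theta):\ \max_{\dot\theta}\big(p_\theta^\top\dot\theta-L|_{\dot z=0}\big)<E\Big\},\qquad \mu=d\theta\,dp_\theta .\tag{5}$$

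An *entry* is a state of $D_\rho$, and its *visit* lasts until it returns to $\Sigma_\rho$, if it ever does. Define

$$\sigma(\varepsilon)=\mu\{\text{entries whose visit reaches }z<\varepsilon\},\qquad P(\varepsilon)=\sigma(\varepsilon)/\mu(D_\rho).$$

The function $P$ is the distribution function of the closest approach. An entry is *captured* if $\inf z=0$ on its visit, which has probability $P(0^+)$. For a point robot whose leaf vanishes at $z=\rho$, normalized flux is the uniform distribution on directed lines meeting $\Sigma_\rho$ [10].

We use the classical invariance of flux [9, Ch. 9] in the following form.

**Lemma 2.** *Let $Y$ and $D$ be $C^1$ hypersurfaces of $\mathcal E$, with $D$ transverse to the flow. Let $\mathcal R$ move each point of a Borel set $B\subset Y$ along its trajectory to $D$, by a measurable time of either sign. Then $\mu(\mathcal RB)\le\mu(B)$, with equality if $\mathcal R$ is injective.*

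*Proof.* By transversality, the times at which points of $Y$ meet $D$ form countably many local $C^1$ branches. On each branch $\mathcal R^*\omega=\omega$, because the flow is symplectic and its generator lies in the kernel of $\omega|_{\mathcal E}$. Apply the area formula. ∎

## IV. The Lifted Leaf

### A. One Metric on Different Task Spaces

Suppose that the clearance factors as $\delta=h(\mathbf y(\mathbf q))$ through a task space with coordinate $\mathbf y$ and Jacobian $\mathbf J_{\mathbf y}$. Put $\boldsymbol\nu=\nabla h$ and $\mathbf Q=\nabla^2h$, and place on that space the GDS with metric

$$\mathbf G(\mathbf y,\dot{\mathbf y})=g\big(h(\mathbf y),\boldsymbol\nu^\top\dot{\mathbf y}\big)\,\boldsymbol\nu\boldsymbol\nu^\top.\tag{6}$$

If $\Xi\ge0$, this is a leaf metric of the form admitted by [1, Thm. 2], with $\mathbf R=0$, $\mathbf L=\boldsymbol\nu^\top$ and $\mathbf D=g$ in the notation of that theorem.

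**Lemma 3.** *The leaf (6) gives the same root metric and root inertia as the distance leaf. Its contribution is (3) minus the force*

$$\mathbf F=\Xi\,\big[\dot z\,\mathbf J_{\mathbf y}^\top\mathbf Q\dot{\mathbf y}-(\dot{\mathbf y}^\top\mathbf Q\dot{\mathbf y})\nabla\delta\big],\tag{7}$$

*and $\dot{\mathbf q}^\top\mathbf F=0$.*

*Proof.* We have $\dot z=\boldsymbol\nu^\top\dot{\mathbf y}$, $\nabla_{\mathbf y}\dot z=\mathbf Q\dot{\mathbf y}$ and $\mathbf G\dot{\mathbf y}=g\dot z\boldsymbol\nu$. So (2) gives $\mathbf M=m\boldsymbol\nu\boldsymbol\nu^\top$, and

$$\partial_{\mathbf y}(\mathbf G\dot{\mathbf y})\dot{\mathbf y}=\big[\dot z^2\partial_zg+(m+\Xi)\dot{\mathbf y}^\top\mathbf Q\dot{\mathbf y}\big]\boldsymbol\nu+g\dot z\,\mathbf Q\dot{\mathbf y},$$

$$\tfrac12\nabla_{\mathbf y}(\dot{\mathbf y}^\top\mathbf G\dot{\mathbf y})=\tfrac12\dot z^2\partial_zg\,\boldsymbol\nu+m\dot z\,\mathbf Q\dot{\mathbf y}.$$

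Since $\ddot z=\boldsymbol\nu^\top\ddot{\mathbf y}+\dot{\mathbf y}^\top\mathbf Q\dot{\mathbf y}$,

$$\mathbf M\ddot{\mathbf y}+\boldsymbol\xi=\big(m\ddot z+\tfrac12\dot z^2\partial_zg\big)\boldsymbol\nu+\Xi\big[(\dot{\mathbf y}^\top\mathbf Q\dot{\mathbf y})\boldsymbol\nu-\dot z\,\mathbf Q\dot{\mathbf y}\big].$$

Multiply by $\mathbf J_{\mathbf y}^\top$ and use $\mathbf J_{\mathbf y}^\top\boldsymbol\nu=\nabla\delta$. The last claim follows from $\mathbf J_{\mathbf y}\dot{\mathbf q}=\dot{\mathbf y}$. ∎

### B. Construction

Let the nominal metric be $\mathbf G_0=\mathbf J^\top\mathbf J$, where $\mathbf J$ is the Jacobian of an immersion $\mathbf x=\psi(\mathbf q)$. For a point robot, $\psi$ is the identity. For leaves with constant weights, it stacks their scaled task maps. Every Riemannian metric has this form by Nash's theorem [14].

For $\lambda>0$, the *lifted leaf* is (6) with

$$\mathbf y=(\mathbf x,r)=\Big(\psi(\mathbf q),\ \delta(\mathbf q)+\tfrac\lambda2\|\psi(\mathbf q)\|^2\Big),\qquad h(\mathbf x,r)=r-\tfrac\lambda2\|\mathbf x\|^2 .$$

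Here $\mathbf J_{\mathbf y}^\top\mathbf Q\mathbf J_{\mathbf y}=-\lambda\mathbf G_0$, so

$$\mathbf F=\lambda\,\Xi\,\big[(\dot{\mathbf q}^\top\mathbf G_0\dot{\mathbf q})\nabla\delta-\dot z\,\mathbf G_0\dot{\mathbf q}\big].\tag{8}$$

During an approach, this force amplifies the tangential velocity. It does no work, so the Lyapunov function of [1] and the formula for its rate are unchanged, with or without damping. In particular, the energy level is that of the distance leaf, and we keep the same $D_z$ and $\mu$.

## V. Theoretical Analysis of Clearance

We prove three results.

1. **Invariance**: On a convex shell, a distance leaf does not change the distribution of its own clearance.
2. **Lower bound**: For a point robot and a convex obstacle, a much wider class of Lagrangian leaves cannot improve that distribution.
3. **Separation**: For an SMS and a strictly convex shell, the lifted leaf improves it exponentially.

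*Setup.* We call the shell *convex* if the nominal tree has $\ddot z\ge0$ at every state of energy $E$ over the shell with $\dot z=0$. It is *strictly convex* if $\ddot z>0$ at those states. For a point robot without a potential, these conditions mean that the obstacle is convex, or has positive principal curvatures, respectively. The proofs are in the appendices.

### A. Invariance

Define two numbers from the nominal tree alone:

$$A(\varepsilon)=\mu(D_\varepsilon),\qquad \Gamma(\varepsilon)=\mu\{\varepsilon\le z\le\rho,\ \dot z=0,\ \ddot z<0\}.$$

The second measures how often nominal trajectories curve back toward the obstacle. If the nominal tree is an SMS, then (5) gives

$$A(\varepsilon)=\beta\int_{\Sigma_\varepsilon}\big(2(E-\Phi)\big)^{(d-1)/2}\,dS,\tag{9}$$

where $dS$ is area in the nominal metric.

**Theorem 1.** *Let the nominal tree be Lagrangian, let $0<\varepsilon<\rho$, and let $E>\Phi$ on $\{\varepsilon\le z\le\rho\}$. After any distance leaf is added, $\mu(D_\rho)=A(\rho)$ and*

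$$A(\varepsilon)-\Gamma(\varepsilon)\le\sigma(\varepsilon)\le A(\varepsilon).$$

*Hence the leaf changes $P(\varepsilon)$ by at most $\Gamma(\varepsilon)/A(\rho)$. If the shell is convex, then $P(\varepsilon)=A(\varepsilon)/A(\rho)$ for every metric $g$, including $g=0$.*

The metric may be arbitrarily large and may be gated in any way that keeps its inertia nonnegative. On a convex shell, whatever measure of entries it turns away is matched by an equal measure that it draws in.

**Corollary 1.** *Consider a point robot, a convex obstacle, any distance leaf, and a smooth nonincreasing potential $\phi(z)$ with $\phi(\rho)=0$. Then*

$$P(\varepsilon)=\frac{|\Sigma_\varepsilon|}{|\Sigma_\rho|}\Big(1-\frac{2\phi(\varepsilon)}{s^2}\Big)_+^{(d-1)/2}.$$

*If $\phi=0$, the capture probability is $|\Sigma_0|/|\Sigma_\rho|$. If moreover $g$ is (4) with $w=z^{-4}$ near $0$, then almost every captured trajectory approaches the surface monotonically for all time, without reaching it.*

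The collision policy of [1] combines a metric with a potential. In this setting, all of the gain in clearance comes from the potential.

### B. Lower Bound

One might hope to do better by giving the leaf tangential weight as well.

**Theorem 2.** *Consider a point robot and a convex obstacle, with total Lagrangian*

$$L=\tfrac12\|\dot{\mathbf q}\|^2+\ell\big(z,\dot z,\|\dot{\mathbf q}\|^2\big).$$

*Suppose that $\ell$ is $C^2$ where its first and third arguments are positive, and vanishes at $z=\rho$. Suppose also that, as a function of $\dot{\mathbf q}$, it is convex, nonnegative and zero at rest. Then $P(\varepsilon)\ge|\Sigma_\varepsilon|/|\Sigma_\rho|$ for all $0<\varepsilon<\rho$.*

This covers isotropic metrics $w(z)\mathbf I$, metrics with separate normal and tangential weights, and Finsler energies built from the same quantities. Within this class, ignoring the obstacle already minimizes the probability of a close approach.

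### C. Separation

**Theorem 3.** *Let the nominal tree be an SMS that is smooth near the closed shell. Assume that $E>\Phi$ on the closed shell and that it is strictly convex. Let $w\ge0$ be smooth and nonincreasing on $z>0$, with*

$$W(\varepsilon)=\int_\varepsilon^\rho\sqrt{w(z)}\,dz\to\infty\quad\text{as }\varepsilon\to0 .$$

*Add the lifted leaf with metric (4) and any $\lambda>0$. Then*

$$\lim_{\varepsilon\to0}\frac{\log P(\varepsilon)}{W(\varepsilon)}=-(d-1)\lambda s_*,\qquad s_*=\min_{\Sigma_0}\sqrt{2(E-\Phi)},$$

*and almost every entry leaves the shell in finite time. If $w=z^{-4}$ near $0$, no entry collides, and*

$$P(\varepsilon)=\exp\Big(-\frac{(d-1)\lambda s_*+o(1)}{\varepsilon}\Big).$$

Under the same hypotheses, Theorem 1 gives the distance leaf the capture probability $A(0)/A(\rho)>0$. Yet the two trees have the same root metric, root inertia and Lyapunov function.

Some convexity is needed. The leaf is inactive at $\dot z=0$, so it cannot turn the robot away from a wall along which the nominal $\ddot z$ is always negative.

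The lifted leaf also achieves avoidance with almost no loss of speed, which was a stated aim of [1].

**Corollary 2.** *Consider a point robot and an obstacle with positive principal curvatures. Let $w_0$ satisfy the conditions of Theorem 3 and be positive on $(0,\rho)$. For any $\varepsilon\in(0,\rho)$ and $\eta\in(0,1)$, there are $\alpha,\lambda>0$ such that the lifted leaf with $w=\alpha w_0$ has the following property. With probability at least $1-\eta$, the robot leaves the shell having kept clearance at least $\varepsilon$ and speed at least $(1-\eta)s$.*

No RMP on the distance space can match this, even with a potential and damping. For a ball, conservation of angular momentum shows that such a passage requires $b\ge(1-\eta)(R+\varepsilon)$. The probability of this tends to zero as $\eta\to0$ and $\varepsilon\to\rho$.

## VI. Related Approaches in View of the Clearance Law

### A. Metric-Based Avoidance

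Li et al. [3] obtain safety for the distance leaf from a barrier potential. Bylard et al. [4] and Klein et al. [5] use barrier metrics. The penalty metrics of [6] add a term $df\otimes df$, which is a scalar leaf, and confine minimizing geodesics. Our bounds are consistent with [5] and [6], where a boundary value problem selects the initial velocity. A reactive policy must accept the velocity it is given.

Bylard et al. also observed that a velocity-dependent GDS depends on the chart of its leaf, despite the invariance statement in [1, Sec. V-D]. Lemma 3 computes this dependence for rank-one metrics, and the lifted leaf exploits it. The resulting force (8) is independent of coordinates on $\mathcal C$.

### B. Bending and Gyroscopic Forces

Steering with forces that do no work is an established idea. It appears in gyroscopic avoidance [12], circular fields [13] and the bending terms of geometric fabrics [7], [8]. We do not claim it. The new points are that a leaf already admitted by [1] generates such a force, and that its clearance tail has the exact exponent of Theorem 3. Theorems 1 and 2 also prove, for undamped motion, a limitation of unbent systems of the kind that [8] reports experimentally.

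### C. Integral Geometry and Optics

The measure of lines meeting a convex body is given by the Cauchy–Crofton formula [10]. Lemma 2 is known in optics as conservation of étendue [11]. Theorem 1 adds two observations to these tools. A distance leaf changes neither the flux through a level set nor the flux of turning points of either sign.

## VII. Examples

These examples are calculations. We report no simulations.

### A. One Metric, Three Outcomes

Take a planar point robot, the unit disc and $s=\rho=1$. Use (4) with $w$ smooth, nonincreasing, equal to $z^{-4}$ near $0$, and zero at $1$.

| Space carrying the metric | Capture probability |
|---|---|
| No leaf (straight lines) | $1/2$ |
| Distance space | $1/2$ |
| Workspace: (6) with $\mathbf y=\mathbf q$, $h=\delta$ | more than $1/2$ |
| Lifted space, any $\lambda>0$ | $0$ |

Only the third row needs an argument. The magnitude $j$ of the angular momentum is uniform on $[0,2]$ at entry, and a turning point requires $j=1+z>1$. By (7), $\frac{dj}{dt}=jg\dot z/(1+z)\le0$. So an approaching state with $j\le1$ is captured. An entry with $j=1$ acquires $j<1$ while descending. By continuity, so do entries with $j$ slightly above $1$.

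### B. A Nonconvex Obstacle

Let a smooth simple closed curve bound a planar obstacle, with arc length $\theta$ and curvature $\kappa$. Choose $\rho$ small enough that its outward normals foliate the shell. For a point robot, the states with $\dot z=0$ have $p_z=0$ and $p_\theta=\pm s(1+\kappa z)$. On each of the two sheets, $\mu=s|\kappa|\,dz\,d\theta$, and $\ddot z$ has the sign of $\kappa$. With $K=\int\max(0,-\kappa)\,d\theta$, Theorem 1 gives, for every distance leaf,

$$\frac{|\Sigma_0|-\rho K}{|\Sigma_0|+2\pi\rho}\le P(0^+)\le\frac{|\Sigma_0|}{|\Sigma_0|+2\pi\rho}.$$

### C. A Goal Potential and Weak Damping

For a point robot, a ball and a smooth goal potential, the shell is strictly convex whenever $2(E-\Phi)>(R+z)\|\nabla\Phi\|$ on it. Theorems 1 and 3 therefore apply to sufficiently fast goal-directed motion.

The lower bounds also persist under weak damping. Add a smooth damping term scaled by $t$, and keep the entries fixed. An entry that reaches $z<\varepsilon$ at $t=0$ does so for all small $t$, by continuous dependence. Fatou's lemma gives $\liminf_{t\to0}P_t(\varepsilon)\ge P(\varepsilon)$ for each fixed $\varepsilon$.

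## VIII. Conclusion

In an undamped Lagrangian tree, no metric on a distance space changes the distribution of that distance at closest approach to a convex shell. For an SMS and a strictly convex shell, the same gated barrier metric on a lifted space removes capture almost surely and makes near misses exponentially rare. We have not treated strong damping, where a slower approach gives the other leaves more time to act, or corners where several barrier metrics are singular at once.

## Appendix A: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Lemma 1, the tree with the leaf is Lagrangian, with $L=L_0+\ell$, where $L_0$ is the nominal Lagrangian.

**The leaf does not change $A$.** Since $L=L_0$ at $\dot z=0$, the set (5) and its measure are the same for both trees.

**The leaf does not change $\Gamma$.** Let $Z=\mathcal E\cap\{\dot z=0\}$, and let $\mathbf M$ be the root inertia. The velocity gradients of $\dot z$ and of the energy are $\nabla\delta$ and $\mathbf M\dot{\mathbf q}$. They are independent on $Z$, because $\dot{\mathbf q}^\top\nabla\delta=0<\dot{\mathbf q}^\top\mathbf M\dot{\mathbf q}$. Thus $Z$ is a $C^1$ hypersurface of $\mathcal E$, and $Z\cap\{z=\varepsilon\}$ has codimension one in $Z$.

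At $\dot z=0$ the leaf adds neither momentum nor energy. So $Z$ and its flux are the same for both trees. Let $\mathbf M_0$ and $\ddot z_0$ denote the nominal inertia and acceleration. At $\dot z=0$, (3) reduces to $g\ddot z\nabla\delta$, and solving (1) gives

$$\ddot z=\frac{\ddot z_0}{1+g\,\nabla\delta^\top\mathbf M_0^{-1}\nabla\delta}.$$

The sign of $\ddot z$ is therefore unchanged. Where $\ddot z=0$, the flow is tangent to $Z$ and lies in the kernel of $\omega|_Z$, so the flux density vanishes. Hence $Z^-=Z\cap\{\varepsilon\le z\le\rho,\ \ddot z\le0\}$ has flux $\Gamma(\varepsilon)$.

**Upper bound.** An entry counted by $\sigma(\varepsilon)$ first meets $\Sigma_\varepsilon$ either in $D_\varepsilon$ or in the null subset $Z\cap\{z=\varepsilon\}$ of $Z$. Apply Lemma 2 to the map that sends these states back to their entries. This gives $\sigma(\varepsilon)\le A(\varepsilon)$.

**Lower bound.** Follow a state of $D_\varepsilon$ backward for as long as $\dot z<0$ and $z<\rho$. It stays in the compact set $\mathcal E\cap\{\varepsilon\le z\le\rho\}$. There are three cases.

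(a) It reaches $D_\rho$.

(b) It reaches a state with $\dot z=0$. Since $\dot z<0$ immediately after that state in forward time, the state lies in $Z^-$. By Lemma 2, this case has flux at most $\Gamma(\varepsilon)$.

(c) It never stops. These half-orbits are disjoint and do not recur, because $z>\varepsilon$ at all negative times. If they have flux $\mu_c$, their segments of duration $t$ fill Liouville volume $t\mu_c$ in a compact set. As $t$ is arbitrary, $\mu_c=0$.

So case (a) has flux at least $A(\varepsilon)-\Gamma(\varepsilon)$. It maps injectively to entries counted by $\sigma(\varepsilon)$, and Lemma 2 gives the lower bound. On a convex shell $\Gamma=0$. ∎

*Proof of Corollary 1.* Put $\phi$ in the nominal tree. Then $\ddot z_0=\dot{\mathbf q}^\top\nabla^2\delta\,\dot{\mathbf q}-\phi'\ge0$. If $\phi(\varepsilon)<E$, apply Theorem 1 and (9). Otherwise no moving state of energy $E$ lies in $z<\varepsilon$, so $P(\varepsilon)=0$.

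For $\phi=0$, let $\varepsilon\to0$ to get the capture probability. Since $\Gamma=0$, case (a) accounts for all of $\sigma(\varepsilon)$ up to a null set. Taking a sequence $\varepsilon\to0$ shows that almost every captured entry descends monotonically. Finally, $\dot z^4/z^4\le s^2$ during an approach near the surface. So $|\dot z|\le\sqrt s\,z$, and $z$ cannot vanish in finite time. ∎

## Appendix B: Proof of Theorem 2

Write $\mathbf v=\dot{\mathbf q}$, $\mathbf n=\nabla\delta$ and $\mathbf Q=\nabla^2\delta$. Then $\mathbf Q\succeq0$ and $\mathbf Q\mathbf n=0$. Since $E>0$, the energy level avoids $\mathbf v=0$, so $H$ is $C^2$ near it and Lemma 2 applies. With $\ell_1,\ell_2,\ell_3$ the partial derivatives of $\ell$,

$$\mathbf p=(1+2\ell_3)\mathbf v+\ell_2\mathbf n,\qquad \dot{\mathbf p}=\ell_1\mathbf n+\ell_2\mathbf Q\mathbf v .$$

Let $\mathbf p_T=\mathbf p-(\mathbf n^\top\mathbf p)\mathbf n$. Using $\dot{\mathbf n}=\mathbf Q\mathbf v$ and $(1+2\ell_3)\mathbf Q\mathbf v=\mathbf Q\mathbf p_T$, we get

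$$\tfrac12\tfrac{d}{dt}\|\mathbf p_T\|^2=(\ell_2-\mathbf n^\top\mathbf p)\,\mathbf p_T^\top\mathbf Q\mathbf v=-\dot z\,\mathbf p_T^\top\mathbf Q\mathbf p_T .\tag{10}$$

At a state with $\dot z=0$, the assumption $\ell\ge0$ gives

$$\|\mathbf p_T\|\|\mathbf v\|\ge\mathbf p^\top\mathbf v=E+L\ge\tfrac12s^2+\tfrac12\|\mathbf v\|^2\ge s\|\mathbf v\| .$$

So $\|\mathbf p_T\|\ge s$ at every such state.

Also $H\le\frac12\|\mathbf p\|^2$, again because $\ell\ge0$. Hence every point of $\Sigma_\varepsilon$ and every tangential momentum with $\|\mathbf p_T\|<s$ determine a state of $D_\varepsilon$. These states have flux $\beta s^{d-1}|\Sigma_\varepsilon|$.

Follow one of them backward, with initial value $\|\mathbf p_T\|=s'<s$. By (10), while $\dot z<0$ and $z\le\rho$ it remains in the compact set $\mathcal E\cap\{\varepsilon\le z\le\rho,\ \|\mathbf p_T\|\le s'\}$. On that set $\dot z$ is bounded away from zero, so the trajectory reaches $D_\rho$. Lemma 2 gives $\sigma(\varepsilon)\ge\beta s^{d-1}|\Sigma_\varepsilon|$. Since $\ell=0$ at $z=\rho$, (5) gives $\mu(D_\rho)=\beta s^{d-1}|\Sigma_\rho|$. ∎

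## Appendix C: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* The hypotheses imply $w\to\infty$ as $z\to0$. Positive constants $c$ and $C$ may change from line to line. They never depend on $\varepsilon$ or on the trajectory.

**Step 1: Clearance as the time variable.** The flow of $\operatorname{grad}\delta/\|\operatorname{grad}\delta\|^2$, taken in the metric $\mathbf G_0$, identifies the shell with $[0,\rho]\times\Sigma_0$. In these coordinates $\mathbf G_0=a(z,\theta)\,dz^2+\gamma_z(\theta)$. Write

$$p=\gamma_z\dot\theta,\qquad T=\tfrac12p^\top\gamma_z^{-1}p,\qquad N=E-\Phi-T$$

for the tangential momentum, tangential energy and normal energy. Energy conservation reads $2N=(a+g)\dot z^2$, with $g=w\dot z^2$ when $\dot z<0$. Thus $D_z=\{N>0\}$, and on this set $\dot z$ and $g$ are smooth functions of $(z,\theta,p)$ that do not depend on $\lambda$. From $(a+g)g=2wN$,

$$\sqrt{2wN}-a\le g\le\sqrt{2wN},\qquad 0\le\partial_Ng=\frac{2w}{a+2g}\le\frac gN .\tag{11}$$

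By Lemma 1 and (8), the tangential equations are

$$\dot\theta=\nabla_pT,\qquad \dot p=-\nabla_\theta(T+\Phi)+\tfrac12\dot z^2\nabla_\theta a-\lambda g\dot z\,p .\tag{12}$$

A prime will denote $d/dz$ along a descending trajectory, so increasing $z$ runs time backward. From (12),

$$T'=\partial_zT+\dot\theta^\top\big(\tfrac12\dot z\nabla_\theta a-\dot z^{-1}\nabla_\theta\Phi\big)-2\lambda gT,\tag{13}$$

$$N'=k+2\lambda gT,\qquad k=-\partial_z(T+\Phi)-\tfrac12\dot z\,\dot\theta^\top\nabla_\theta a .\tag{14}$$

At $N=0$, the nominal equation for $z$ reads $a\ddot z=-\partial_z(T+\Phi)$, which is positive by strict convexity. Also $|\dot z|\le\sqrt{2N/a}$. Let $e_0$ be the minimum of $E-\Phi$ on the shell. By compactness there are $c_0>0$ and $N_0\in(0,e_0/2]$, independent of $w$ and $\lambda$, such that

$$k\ge c_0\quad\text{whenever }N\le N_0 .\tag{15}$$

A solution started in $D_\varepsilon$ therefore keeps $N\ge\min(N(\varepsilon),N_0)$ as $z$ increases, and it reaches $D_\rho$. This holds from every level. So a visit that has $\dot z<0$ at some time has had $\dot z<0$ since its entry. The entries counted by $\sigma(\varepsilon)$ are thus exactly the image of $D_\varepsilon$.

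**Step 2: Change of flux.** For $\lambda=0$, the field $(\theta',p')$ preserves $d\theta\,dp$ by Lemma 2, so its divergence is zero. By (12), the lift adds $(0,-\lambda gp)$ to this field. The divergence becomes $-\lambda\Delta$, where $\Delta=(d-1)g-2T\partial_Ng$. By (11),

$$(d-1-2T/N)\,g\le\Delta\le(d-1)g,\tag{16}$$

and $\Delta$ is bounded on $z\ge z_1$ for each fixed $z_1>0$. Liouville's formula shows that a measurable set $B\subset D_\zeta$ has an image in $D_\rho$ of flux

$$\int_B\exp\Big(-\lambda\int_\zeta^\rho\Delta\,dz\Big)d\mu .\tag{17}$$

**Step 3: Deep approaches are nearly head-on.** Take a solution started in $D_\varepsilon$, and let $\tau(z)=\int_\varepsilon^z\sqrt w$. While $N\le N_0$ we have $T\ge e_0/2$. Then (11), (14) and (15) give

$$N'\ge c_0+\lambda e_0g\ge c(a+g)\ge c\sqrt{wN}.$$

So $(\sqrt N)'\ge c\sqrt w$, and there is a constant $\tau_0$ such that $N\ge N_0$ whenever $\tau\ge\tau_0$.

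Choose $z_0$ so small that $w\ge1$ on $(0,z_0]$, and that $z\le z_0$ and $N\ge N_0$ imply $g\ge c\sqrt w$. In that range $|\dot z|^{-1}=\sqrt{w/g}\le Cw^{1/4}$. Moreover $T$ and $\dot z$ are bounded, $|\partial_zT|\le CT$, and $\|\dot\theta\|\le C\sqrt T$. Hence (13) and the arithmetic–geometric mean inequality give, for some $c_1>0$,

$$T'\le-4c_1\sqrt w\,T+Cw^{1/4}\sqrt T\le-2c_1\sqrt w\,T+C .$$

Apply Grönwall's inequality in the variable $\tau$, using that $w^{-1/2}$ is nondecreasing. This yields

$$T(z)\le C\big(e^{-2c_1\tau(z)}+w(z)^{-1/2}\big),\qquad \varepsilon\le z\le z_0 .\tag{18}$$

For $\tau\le\tau_0$, the bound holds after enlarging $C$.

**Step 4: Upper bound.** Let $e_*=s_*^2/2$ and fix a small $\eta>0$. By (18), there are $z_1\le z_0$ and $\tau_1$ such that $T\le\eta$ and $N\ge e_*-2\eta$ whenever $z\le z_1$ and $\tau\ge\tau_1$. For small $\varepsilon$, there is a level $\zeta<z_1$ with $\tau(\zeta)=\tau_1$. On $[\zeta,z_1]$, (11) and (16) give

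$$\Delta\ge b_\eta\sqrt w-C,\qquad b_\eta=\Big(d-1-\frac{2\eta}{e_*-2\eta}\Big)\sqrt{2(e_*-2\eta)} .$$

Also $\int_\zeta^{z_1}\sqrt w=W(\varepsilon)-\tau_1-W(z_1)$. Apply (17) to the image of $D_\varepsilon$ in $D_\zeta$, whose flux is at most $\max A$. We obtain

$$\sigma(\varepsilon)\le C_\eta\exp\big(-\lambda b_\eta W(\varepsilon)\big),$$

and $b_\eta\to(d-1)s_*$ as $\eta\to0$.

**Step 5: Lower bound.** Let $\theta_*$ maximize $\Phi$ on $\Sigma_0$. Choose $r>0$ and $z_1\le z_0$ such that $E-\Phi\le e_*+\eta$ for $z\le z_1$ and $\operatorname{dist}(\theta,\theta_*)\le2r$. Let $B$ consist of the states of $D_\varepsilon$ with $\operatorname{dist}(\theta,\theta_*)\le r$ and $T\le e_0/2$. Its flux is bounded below independently of $\varepsilon$.

Solutions from $B$ have $N\ge N_0$ throughout. So (18) gives

$$\int_\varepsilon^{z_1}\|\theta'\|\,dz\le C\int_\varepsilon^{z_1}w^{1/4}\sqrt T\,dz\le C\int_\varepsilon^{z_1}\big(w^{1/4}e^{-c_1\tau}+1\big)dz\le C\big(w(z_1)^{-1/4}+z_1\big).$$

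Shrink $z_1$ until this is at most $r$. Then $N\le e_*+\eta$ on $[\varepsilon,z_1]$. By (11), (16) and (17),

$$\sigma(\varepsilon)\ge c_\eta\exp\big(-\lambda(d-1)\sqrt{2(e_*+\eta)}\,W(\varepsilon)\big).$$

Letting $\eta\to0$ in Steps 4 and 5 proves the limit.

**Step 6: Departure and safety.** Since $P(0^+)=0$, almost every visit has $\inf z>0$. By Step 1, $z$ is eventually monotone on a visit. If such a visit lasted forever, $z$ would converge to a positive value. Its compact limit set would then contain a state with $\dot z=\ddot z=0$. The leaf is inactive at that state, which contradicts strict convexity.

If $w=z^{-4}$ near $0$, then $W(\varepsilon)\sim1/\varepsilon$. The bound $w\dot z^4\le2N$ gives $|\dot z|\le Cz$ during an approach, which excludes collision. ∎

*Proof of Corollary 2.* Energy conservation gives $\|\dot{\mathbf q}\|^2\ge s^2-ws^4$. Choose $\alpha$ so small that the speed is at least $(1-\eta)s$ wherever $z\ge\varepsilon$.

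Fix $\varepsilon<z_2<z_3<\rho$. By (14) and (15), a solution from $D_\varepsilon$ has $N\ge\min(N_0,c_0(z_2-\varepsilon))$ for $z\ge z_2$. So $g\ge g_1$ on $[z_2,z_3]$, for some $g_1>0$ independent of $\lambda$.

For a point robot $a=1$ and $\Phi=0$, and convexity gives $\partial_zT\le0$. Then (13) yields $T'\le-2\lambda gT$, so $T(\rho)\le E\,e^{-2\lambda g_1(z_3-z_2)}$. The tangential momentum of an entry is uniform in a $(d-1)$-dimensional ball. Therefore

$$P(\varepsilon)\le e^{-(d-1)\lambda g_1(z_3-z_2)},$$

which is at most $\eta$ for large $\lambda$. All other entries keep $z\ge\varepsilon$ and leave the shell by Step 6. ∎
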